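\documentclass[11pt,abstract=on]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{geometry}
\usepackage{hyperref}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\prox}{\mathrm{prox}}
\newcommand{\St}{\mathrm{St}}
\newcommand{\tT}{\mathrm{T}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ii}{\mathrm{i}}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[lemma]{Example}
\newtheorem{remark}[lemma]{Remark}

\begin{document}
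\title{Expressive Power of Convolutional Proximal Neural Networks\\ and Rates for Plug-and-Play Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Proximal neural networks (PNNs) lift their input, apply $K$ proximity operators and project back.
We study which operators arise in this way.
First, we show that every $L$-Lipschitz map on $\R^m$ has an exact representation with $K$ proximity operators on $\R^{2m}$ if $L\le\cos^{K+1}(\frac{\pi}{K+1})$.
Neither the constant nor the dimension can be improved.
Then, we prove that convolutional PNNs with ReLU activation, orthogonal $3\times3$ filters and four channels approximate every continuous, shift-equivariant, non-expansive operator.
The approximation is uniform over all pixels, images and image sizes.
Finally, we show that Plug-and-Play forward-backward splitting with a PNN of depth $K$ has residual $O(K/r)$ after $r$ steps.
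This order is optimal, while averagedness alone yields only $O(1/\sqrt r)$.
\end{abstract}

\section{Introduction}\label{sec:intro}
Plug-and-Play (PnP) methods \cite{VBW13} insert a denoiser into a splitting algorithm, and the standard convergence proofs require this denoiser to be averaged.
One way to guarantee this is to use only layers that are proximity operators.
The resulting proximal neural networks (PNNs) were introduced in \cite{HHNPSS20}.
Hertrich, Neumayer and Steidl \cite{HNS21} made them applicable to images by passing to convolutional PNNs (cPNNs), whose layers consist of short orthogonal filters and act on several copies of the input.

It has remained unclear what this construction gives away, and there are reasons to expect a considerable loss.
Each layer is the gradient of a convex function, so that not even a rotation is an admissible layer.
Orthogonal filters of limited length are rigid: with one channel they are signed shifts \cite{HNS21}, and with several channels they form a disconnected set \cite{LHALGJ19}.
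Moreover, the denoisers in \cite{HNS21} improved when the network was multiplied by a factor $\gamma>1$.
Convergence of PnP then had to be restored by an oracle image or by a numerical test of averagedness.

For other Lipschitz constrained networks, approximation of scalar functions is studied in \cite{ALG19,MFS25,NGBU23}, and resolvents of a subclass of maximally monotone operators are treated in \cite{PRTW21}.
Recently, Goujon \cite{G26} and Murari, Furuya and Sch\"onlieb \cite{MFS26} proved density for vector-valued maps in the Euclidean norm; see also \cite{DB26} on depth.
These density theorems concern fully connected networks of unbounded width with arbitrary non-expansive affine maps between the nonlinearities.
A cPNN has no such maps at its disposal.
Further, it should work with a fixed number of channels and with the same short filters on images of every size.

In this paper, we show that depth compensates for all of these restrictions.
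For general proximal layers, we find the exact relation between depth and Lipschitz constant: $K$ layers represent all $L$-Lipschitz maps if and only if $L\le\cos^{K+1}(\frac\pi{K+1})$, and two copies of the input suffice.
For the ReLU architecture of \cite{HNS21} with four channels and $3\times3$ filters, we identify the uniform closure.
It consists of all continuous, shift-equivariant, non-expansive operators.
On the other hand, a PNN of fixed depth is a special averaged operator, and this is an advantage.
Its fixed point iteration has residuals of order $1/r$ instead of $1/\sqrt r$.

Our constructions use two known ideas.
The first is that a contraction can be carried out continuously in twice the dimension, which is familiar from work on the Kneser--Poulsen problem \cite{A85,BC02}.
We observe that such a motion can be driven by proximity operators.
The second is that a subspace can be turned by many nearby projections, see, e.g., \cite{KP17}.
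The rate $1/r$ is known for a single proximity operator \cite{BL78} and, by spectral methods, for products of linear orthogonal projections \cite{BS16,DD99}.
We are not aware of a version for arbitrarily many nonlinear factors.

The paper is organized as follows.
Section~\ref{sec:prelim} collects facts on proximity operators and fixes the network classes.
The exact representation is proved in Section~\ref{sec:depth}, and the approximation theorem for cPNNs in Section~\ref{sec:cPNN}.
In Section~\ref{sec:PnP}, we turn to PnP algorithms.
Section~\ref{sec:conclusions} lists limitations and open questions.

\section{Preliminaries}\label{sec:prelim}
By $\|\cdot\|$ we denote the Euclidean norm and by $I$ the identity.
Further, $\St(m,d)\coloneqq\{A\in\R^{d,m}:A^\tT A=I\}$ is the Stiefel manifold.

\paragraph{Convex analysis}
Let $\Gamma_0(\R^d)$ be the set of proper, convex, lower semi-continuous functions.
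The \emph{proximity operator} of $g\in\Gamma_0(\R^d)$ is $\prox_g(x)\coloneqq\argmin_y\{\frac12\|x-y\|^2+g(y)\}$.
It holds $\prox_g(u+p)=u$ if and only if $p\in\partial g(u)$.
An operator is \emph{$t$-averaged}, $t\in(0,1)$, if it equals $(1-t)I+tN$ with a non-expansive $N$.
We need two classical results, see \cite{Moreau65} and \cite[Thm.~24.8]{R70}.

\begin{thm}[Moreau, Rockafellar]\label{thm:MR}
\hspace{1em}
\begin{itemize}
\item[i)] A map $P\colon\R^d\to\R^d$ is a proximity operator if and only if it is non-expansive and the gradient of a convex function.
In this case, $I-P$ is a proximity operator as well.
\item[ii)] For a nonempty set of pairs $(u,p)\in\R^d\times\R^d$, there is a proximity operator $P$ with $P(u+p)=u$ for all these pairs if and only if the set is \emph{cyclically monotone}, i.e.,
\[
\sum_{j=1}^M\langle p_j,u_j-u_{j+1}\rangle\ge0,\qquad u_{M+1}\coloneqq u_1,
\]
for any finitely many of its elements $(u_j,p_j)$.
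\end{itemize}
\end{thm}

By i), orthogonal projections are proximity operators.
If $P$ is one, then so are $P(\cdot+a)+b$, $\rho P(\cdot/\rho)$ for $\rho>0$, and $O^\tT P(O\,\cdot)$ for orthogonal $O$.
By ii) with $M=2$, the differences $v=x-y$ and $w=P(x)-P(y)$ fulfill
\begin{equation}\label{eq:firm}
\|w\|^2\le\langle v,w\rangle,\qquad\text{equivalently}\qquad \|w\|^2+\|v-w\|^2\le\|v\|^2 .
\end{equation}

\paragraph{Proximal neural networks}
A layer of a PNN has the form
\begin{equation}\label{eq:layer}
u\mapsto T^\tT\sigma(Tu+b),\qquad T^\tT T=I\quad\text{or}\quad TT^\tT=I,
\end{equation}
where $\sigma$ is a scalar proximity operator applied componentwise.
Each such layer is a proximity operator.
The networks in \cite{HNS21} are $\Psi=A^\tT\Phi(A\,\cdot)$, where $\Phi$ is a concatenation of $K$ layers and the isometry $A$ stacks normalized copies of the input.
Hence, they belong to
\[
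\cP_K(m,d)\coloneqq\bigl\{A^\tT\circ P_K\circ\dots\circ P_1\circ A:\ P_1,\dots,P_K\text{ proximity operators on }\R^d\bigr\},
\]
where $A\in\St(m,d)$.
Conjugation by orthogonal matrices shows that this class does not depend on $A$.
It grows with $K$ and $d$, and we write $\cP_K\coloneqq\bigcup_{d\ge m}\cP_K(m,d)$.
The class $\cP_1$ consists of the proximity operators on $\R^m$, and the elements of $\cP_K$ are $\frac K{K+1}$-averaged, see \cite{CY15}.

\section{Proximal Neural Networks of Given Depth}\label{sec:depth}
For a non-expansive map $N\colon\R^{d_1}\to\R^{d_2}$, we consider
\begin{equation}\label{eq:z}
z_\theta(x)\coloneqq\bigl(\cos\theta\;x,\ \sin\theta\;N(x)\bigr),\qquad\theta\in[0,\tfrac\pi2].
\end{equation}
This path leads from $(x,0)$ to $(0,N(x))$.
The following lemma shows that one proximity operator advances all points along it, at the price of a scalar factor.

\begin{lemma}\label{lem:turn}
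Let $\rho>0$ and $0\le\theta\le\theta+\delta\le\frac\pi2$.
Then there is a proximity operator $P$ on $\R^{d_1+d_2}$ such that
\[
P\bigl(\rho\,z_\theta(x)\bigr)=\rho\cos\delta\;z_{\theta+\delta}(x)\qquad\text{for all }x\in\R^{d_1}.
\]
\end{lemma}

\begin{proof}
Set $\theta'\coloneqq\theta+\delta$, $u(x)\coloneqq\rho\cos\delta\,z_{\theta'}(x)$ and $p(x)\coloneqq\rho z_\theta(x)-u(x)$.
The addition theorems give
$p(x)=\rho\sin\delta\,(\sin\theta'\,x,\,-\cos\theta'\,N(x))$.
With $c\coloneqq\rho^2\sin\delta\cos\delta\sin\theta'\cos\theta'\ge0$, it follows that
\[
\langle p(x),u(y)\rangle=c\,\bigl(\langle x,y\rangle-\langle N(x),N(y)\rangle\bigr).
\]
Thus, we obtain for every cycle $x_1,\dots,x_M,x_{M+1}=x_1$ that
\[
\sum_{j=1}^M\langle p(x_j),u(x_j)-u(x_{j+1})\rangle
=\frac c2\sum_{j=1}^M\bigl(\|x_j-x_{j+1}\|^2-\|N(x_j)-N(x_{j+1})\|^2\bigr)\ge0 .
\]
Now the claim follows from Theorem~\ref{thm:MR}ii).
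\end{proof}

The case $\theta=0$, $\delta=\frac\pi4$ says that $N$ is a partial gradient of a function with $1$-Lipschitz gradient on the product space.
This fact underlies the extension formula in \cite{ALM21} and is related to Fitzpatrick's representation of monotone operators \cite{F88}.
For us it is essential that the steps can be chained, since the loss $1-\cos\delta$ is of second order in $\delta$.
Let
\[
L_K\coloneqq\cos^{K+1}\Bigl(\frac\pi{K+1}\Bigr)=1-\frac{\pi^2}{2K}+O(K^{-2}).
\]

\begin{thm}[Exact representation]\label{thm:depth}
Let $K,m\ge1$.
\begin{itemize}
\item[i)] Every $L_K$-Lipschitz map $F\colon\R^m\to\R^m$ belongs to $\cP_K(m,2m)$.
\item[ii)] Every $\Psi\in\cP_K$ fulfills $\langle\Psi(x)-\Psi(y),x-y\rangle\ge-L_K\|x-y\|^2$.
In particular, $-LI$ is not a pointwise limit of maps from $\cP_K$ if $L>L_K$.
\end{itemize}
\end{thm}

\begin{proof}
Set $n\coloneqq K+1$, $\delta\coloneqq\pi/n$ and $c\coloneqq\cos\delta$.

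i) For $K=1$, the map $F$ is constant and hence a proximity operator.
Let $K\ge2$ and $Ax=(x,0)$.
Put $j\coloneqq\lfloor n/2\rfloor\le K-1$, and let $N\colon\R^m\to\R^m$ be a non-expansive map, which is specified below.
By Lemma~\ref{lem:turn}, there are $P_1,\dots,P_j$ whose concatenation sends $Ax=z_0(x)$ to $c^jz_{j\delta}(x)$.

Let $\Pi_\phi$ be the orthogonal projection onto $\{(\cos\phi\,v,\sin\phi\,v):v\in\R^m\}$.
We choose $P_k\coloneqq\Pi_{(n-k)\delta}$ for $k=j+1,\dots,K$ and note that $AA^\tT=\Pi_0$ continues this sequence for $k=n$.
With $\phi\coloneqq(n-j-1)\delta$, the projection $P_{j+1}$ produces the coefficient
\[
v=c^j\bigl(\cos(j\delta)\cos\phi\;x+\sin(j\delta)\sin\phi\;N(x)\bigr),
\]
and each of the remaining $n-j-1$ projections multiplies it by $c$.
Hence, the network equals $\alpha I+\beta N$, where
\[
\alpha\coloneqq c^{n-1}\cos(j\delta)\cos\phi,\qquad\beta\coloneqq c^{n-1}\sin(j\delta)\sin\phi .
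\]
Since $j\delta,\phi\in[0,\frac\pi2]$ and $j\delta+\phi=\pi-\delta$, we have $\alpha\ge0$ and $\beta-\alpha=c^n=L_K$.
Therefore, $N\coloneqq(F-\alpha I)/\beta$ is non-expansive, and for this choice the network equals $F$.

ii) Let $v_0\coloneqq A(x-y)$, and let $v_k$ be the difference of the two states after $k$ layers.
The inner product in question is $\langle v_K,v_0\rangle$, and we may assume that it is negative.
Then no $v_k$ vanishes.
By \eqref{eq:firm}, the angle $\theta_k$ between $v_{k-1}$ and $v_k$ lies in $[0,\frac\pi2)$ and $\|v_k\|\le\cos\theta_k\|v_{k-1}\|$.
Let $\theta_n\in[0,\frac\pi2)$ be the angle between $v_K$ and $-v_0$.
The triangle inequality on the sphere yields $\sum_{k=1}^n\theta_k\ge\pi$.
As $\log\cos$ is concave and decreasing on $[0,\frac\pi2)$, we conclude
\[
-\langle v_K,v_0\rangle\le\|v_0\|^2\prod_{k=1}^n\cos\theta_k\le c^n\|x-y\|^2. \qedhere
\]
\end{proof}

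The angle argument in ii) is the one behind the scaled relative graph of a concatenation \cite{RHY22}.
The content of the theorem is that this elementary obstruction is the only one.
No nonlinear map, in any dimension, needs more layers than the negative multiple of the identity with the same Lipschitz constant.

\begin{corollary}\label{cor:error}
For all $K,m\ge1$, it holds
\[
\sup_{F\text{ non-expansive}}\ \inf_{\Psi\in\cP_K}\ \sup_{\|x\|\le1}\|F(x)-\Psi(x)\|=1-L_K .
\]
For $\gamma>0$, the scaled class $\gamma\cP_K$ contains all non-expansive maps if and only if $\gamma L_K\ge1$.
\end{corollary}

\begin{proof}
For the upper bound, take $\Psi=F(0)+L_K(F-F(0))$.
For the lower bound, take $F=-I$ and use Theorem~\ref{thm:depth}ii) with $y=-x$, $\|x\|=1$.
The second claim is the theorem applied to $F/\gamma$.
\end{proof}

For the depths $K=5$ and $K=8$ used in \cite{HNS21}, the thresholds $1/L_K$ are about $2.37$ and $1.75$.
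Below them, no choice of width, filters or activation makes the scaled networks dense in the non-expansive maps.
The dimension $2m$ is optimal as well.
This follows from a rigidity theorem in \cite{CTZ11}, and we give the argument in the appendix.

\begin{proposition}\label{prop:width}
Let $m\le d<2m$.
Then some map on $\R^m$ with Lipschitz constant less than $1$ is not a pointwise limit of maps from $\bigcup_K\cP_K(m,d)$.
\end{proposition}

\section{Convolutional PNNs with Limited Filter Lengths}\label{sec:cPNN}
The proximity operators of the previous section are arbitrary.
Now we admit only layers \eqref{eq:layer} with $\sigma(x)=\max(x,0)$ and short filters.

\subsection{The Approximation Theorem}
To treat all sizes at once, we work on the lattice $\Z^\nu$, where $\nu=1$ for signals and $\nu=2$ for images.
Let $\cX_c\coloneqq\ell^\infty(\Z^\nu,\R^c)$ be the space of images with $c$ channels and norm $\|u\|_\infty\coloneqq\sup_i\|u_i\|$.
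A \emph{convolution} $T\colon\cX_{m_2}\to\cX_{m_1}$ is given by $(Tu)_i=\sum_ka_ku_{i-k}$ with finitely many nonzero $a_k\in\R^{m_1,m_2}$, and $T^\tT$ has the coefficients $a_{-k}^\tT$.
We say that $T$ has \emph{filter length} $2l+1$ if $a_k=0$ for $k\notin\{-l,\dots,l\}^\nu$.

A \emph{cPNN of type $(m_1,m_2,l)$} is a map $\Psi=A^\tT\Phi(A\,\cdot)$ on $\cX_1$.
Here $Ax=m_2^{-1/2}(x,\dots,x)$, and $\Phi$ is a finite concatenation of ReLU layers \eqref{eq:layer} with convolutions $T\colon\cX_{m_2}\to\cX_{m_1}$ of filter length $2l+1$ and biases $b\in\R^{m_1}$ that do not depend on the pixel.
On periodic images, these are the block circulant networks of \cite{HNS21}, with the same parameters for every period.

Fix a compact interval $\mathcal I\ni0$ of gray values, and let $Q\coloneqq\mathcal I^{\Z^\nu}$.
We denote by $\cN$ the set of maps $F\colon Q\to\cX_1$ such that
\begin{itemize}
\item[-] $F$ commutes with all shifts,
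\item[-] $x\mapsto F(x)_0$ is continuous in the product topology,
\item[-] $\sum_i|F(x)_i-F(y)_i|^2\le L^2\sum_i|x_i-y_i|^2$ holds with $L=1$ whenever $x$ and $y$ differ in finitely many pixels.
\end{itemize}
We call $F\in\cN$ \emph{local} if $F(x)_0$ depends on finitely many pixels, and \emph{strict} if the last condition holds for some $L<1$.
For instance, $\cN$ contains every shift-equivariant convolutional network that is non-expansive, whether or not this can be seen from its layers.

\begin{thm}[Universality of cPNNs]\label{thm:universal}
Let $m_1,m_2\ge4$ and $l\ge1$.
A map $F\colon Q\to\cX_1$ belongs to $\cN$ if and only if for every $\varepsilon>0$ there is a cPNN $\Psi$ of type $(m_1,m_2,l)$ with
\[
\sup_{x\in Q}\|\Psi(x)-F(x)\|_\infty\le\varepsilon .
\]
\end{thm}

In the proof, two channels follow the path \eqref{eq:z}.
The third one holds, at a small amplitude, the value of a convex function of the surrounding patch.
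The fourth one serves to move the other three against each other, so that short filters can act like long ones.

\subsection{Reduction to Patches}
For a finite set $V\subset\Z^\nu$, the patch operator $(E_Vx)_i\coloneqq|V|^{-1/2}(x_{i+k})_{k\in V}$ is a convolution with $E_V^\tT E_V=I$.

\begin{lemma}\label{lem:patch}
\hspace{1em}
\begin{itemize}
\item[i)] The strict local maps are uniformly dense in $\cN$.
\item[ii)] If $F\in\cN$ is strict and local, then there are finite sets $V,W\subset\Z^\nu$ and a non-expansive $N\colon\R^V\to\R^W$ such that $(E_WF(x))_i=N((E_Vx)_i)$ for all $x\in Q$ and $i\in\Z^\nu$.
\end{itemize}
\end{lemma}

\begin{proof}
i) For a cube $C=\{0,\dots,m-1\}^\nu$ and a non-expansive $f\colon\mathcal I^C\to\R^C$, we define
\begin{equation}\label{eq:spin}
\bar f(x)_i\coloneqq\frac1{|C|}\sum_{k\in C}f\bigl(x|_{i-k+C}\bigr)_k .
\end{equation}
This map is a local element of $\cN$, because Jensen's inequality gives
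\[
\sum_i|\bar f(x)_i-\bar f(y)_i|^2\le\frac1{|C|}\sum_j\bigl\|f(x|_{j+C})-f(y|_{j+C})\bigr\|^2\le\sum_i|x_i-y_i|^2 .
\]
Given $F\in\cN$, let $f$ extend its argument by zero, apply $F$ and restrict to $C$.
Since $Q$ is compact, $F$ is bounded, and for every $\varepsilon>0$ there is $\varrho$ such that $|F(x)_i-F(y)_i|\le\varepsilon$ if $x$ and $y$ agree up to distance $\varrho$ from $i$.
Thus, the summand in \eqref{eq:spin} is $\varepsilon$-close to $F(x)_i$ whenever $k$ has distance greater than $\varrho$ from the complement of $C$.
The proportion of the other $k$ vanishes as $m\to\infty$, so that $\bar f\to F$ uniformly.
Finally, we multiply $\bar f$ by a factor slightly less than $1$.

ii) Let $F(x)_0$ depend only on the pixels in $\{-s,\dots,s\}^\nu$, and let $L<1$ be a constant for $F$.
Choose $W=\{-w,\dots,w\}^\nu$ and $V=\{-w-s,\dots,w+s\}^\nu$ with $w$ so large that $L^2|V|\le|W|$.
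Then $F(x)|_W=N_0(x|_V)$ for an $L$-Lipschitz map $N_0$ on $\mathcal I^V$, which we extend to $\R^V$ by projecting onto $\mathcal I^V$ first.
The map $N\coloneqq|W|^{-1/2}N_0(|V|^{1/2}\,\cdot)$ has the required properties.
\end{proof}

\subsection{Gradient Flows from Short Filters}
In this subsection, a \emph{network} is a concatenation of layers of type $(4,4,1)$ and of translations by constant vectors from $\R^4$.
For $c\le4$, we identify $\cX_c$ with the elements of $\cX_4$ whose last $4-c$ channels vanish.
A map from $\cX_c$ to $\cX_4$ is called \emph{attainable} if it is a uniform limit of networks on every bounded set.

Attainability is preserved under limits that are uniform on bounded sets.
It is also preserved under concatenation.
Indeed, networks are Lipschitz continuous for $\|\cdot\|_\infty$, so that attainable maps are bounded on bounded sets.
We first approximate the outer map by a network, and then the inner map with an accuracy adapted to the Lipschitz constant of this network.

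Let $\mathcal G$ be the group of convolutions on $\cX_3$ generated by the constant orthogonal matrices and the shifts of single channels.

\begin{lemma}\label{lem:basic}
The following maps are attainable:
\begin{itemize}
\item[i)] setting one channel to zero, and replacing the third channel $s$ by $\max(s,\beta)$, $\beta\in\R$,
\item[ii)] every $U\in\mathcal G$.
\end{itemize}
\end{lemma}

\begin{proof}
i) Let $T$ be an orthogonal convolution on $\cX_4$ of filter length $3$.
On a bounded set, a large positive bias makes the activation of a channel affine, and a large negative bias makes it vanish.
After a translation, the layer therefore equals the projection $T^\tT\Pi T$, where $\Pi\coloneqq\diag(1,1,1,0)$.
Permutation matrices $T$ give the first map.
For the second one, we take $T=I$, $b_3=-\beta$, choose the other biases large and translate by $-b$.

ii) Let $v\in\R^3\subset\R^4$ be a unit vector, and let $R_\phi$ be the rotation by $\phi$ in the plane spanned by $v$ and $e_4$, where $R_{\pi/2}v=e_4$.
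Further, let $S$ be $\pm I$ or a shift by one pixel, and set $D\coloneqq\diag(I,I,I,S)$.
By the first part with $T=R_\phi^\tT D^\tT$, the projections $DR_\phi\Pi R_\phi^\tT D^\tT$ are attainable.
We apply them to $u\in\cX_3$ for $\phi=\frac{k\pi}{2n}$, $k=1,\dots,n$.
As $D^\tT u=u$, the result is
\[
u-vv^\tT u+\cos^n(\tfrac\pi{2n})\;e_4\,S(v^\tT u).
\]
Next, we apply the projections with $D=I$ for $k=n-1,\dots,0$.
This replaces $e_4$ by $\cos^n(\frac\pi{2n})\,v$.
Letting $n\to\infty$, we see that $u\mapsto u-vv^\tT u+vS(v^\tT u)$ is attainable.
For $S=-I$, these maps are the reflections, which generate all orthogonal matrices.
For $v\in\{e_1,e_2,e_3\}$, we obtain the shifts of single channels.
\end{proof}

The maps in this proof are the elementary factors of paraunitary filter banks \cite{V93}.
We do not need them to generate all orthogonal convolutions.
The next lemma uses only their first order expansion.

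\begin{lemma}\label{lem:flow}
Let $E\colon\cX_2\to\cX_p$ be any convolution, and let $\varphi\colon\R^p\to\R$ be convex with $1$-Lipschitz gradient.
Set $G(u)\coloneqq E^\tT\nabla\varphi(Eu)$, where $\nabla\varphi$ acts pixelwise.
Then, for every $\tau>0$, the flow of $\dot u=-G(u)$ at time $\tau$ is an attainable map on $\cX_2$.
\end{lemma}

\begin{proof}
The field $G$ has Lipschitz constant $\Lambda\coloneqq\|E\|\|E^\tT\|$, with operator norms taken for $\|\cdot\|_\infty$.
Hence, the flow exists.

1. Let $w\colon\cX_2\to\cX_1$ be a convolution and $\beta\in\R$.
On $\cX_3=\cX_2\times\cX_1$, consider the operator $J_w(u,s)\coloneqq(w^\tT s,-wu)$.
If $w$ has a single nonzero scalar coefficient, then $\exp(\varepsilon J_w)$ is a constant rotation conjugated by the shift of one channel, and thus lies in $\mathcal G$.
For general $w$, the product of these operators over all coefficients is an element
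\[
U_\varepsilon=I+\varepsilon J_w+O(\varepsilon^2)\in\mathcal G\qquad\text{with}\qquad U_\varepsilon^{-1}=I-\varepsilon J_w+O(\varepsilon^2).
\]
We apply $U_\varepsilon$, take the maximum of the third channel and $\varepsilon\beta$, and apply $U_\varepsilon^{-1}$.
By Lemma~\ref{lem:basic}, this map is attainable.
The third channel of $U_\varepsilon(u,\varepsilon s)$ is $\varepsilon(s-wu)+O(\varepsilon^2)$, and the maximum increases it by $\varepsilon q+O(\varepsilon^2)$, where $q\coloneqq\max(wu+\beta-s,0)$.
Therefore, the map acts as
\begin{equation}\label{eq:push}
(u,\varepsilon s)\mapsto\Bigl(u-\varepsilon^2w^\tT q+O(\varepsilon^3),\ \varepsilon\bigl(s+q+O(\varepsilon)\bigr)\Bigr),
\end{equation}
uniformly for $(u,s)$ in bounded sets.
Note that $s+q=\max(s,wu+\beta)$.

2. Fix $R,\kappa>0$, and let $B\subset\R^p$ be a closed ball that contains $(Eu)_i$ for all $\|u\|_\infty\le R$ and all $i$.
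Take a finite $\kappa$-net $\{y_j\}_j$ of $B$.
Let $\ell_j$ be the affine function tangent to $\varphi$ at $y_j$, and set $\hat\varphi\coloneqq\max_j\ell_j$.
The standard estimates for convex functions with $1$-Lipschitz gradient read
\[
\tfrac12\|\nabla\varphi(y)-\nabla\varphi(y_j)\|^2\le\varphi(y)-\ell_j(y)\le\tfrac12\|y-y_j\|^2 .
\]
They imply $\varphi-\hat\varphi\le\kappa^2/2$ on $B$ and, for $y\in B$,
\begin{equation}\label{eq:active}
\ell_j(y)\ge\hat\varphi(y)-\kappa^2\quad\Longrightarrow\quad\|\nabla\varphi(y)-\nabla\varphi(y_j)\|\le2\kappa .
\end{equation}
Write $\ell_j(Eu)=w_ju+\beta_j$ with $w_j\coloneqq\nabla\varphi(y_j)^\tT E$.
By a \emph{sweep} we mean the concatenation of the maps \eqref{eq:push} for all $(w_j,\beta_j)$.

3. Let $M\ge1$.
Starting from $(u,0)$ with $\|u\|_\infty\le R$, we translate the third channel such that $s$ is a constant below $\min_B\hat\varphi$, and perform one sweep.
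Then we repeat $M$ times: decrease $s$ by $\kappa^2$ and perform a sweep.
Finally, we set the third channel to zero.
This defines an attainable map $\Phi_\varepsilon\colon\cX_2\to\cX_2$.

The number of steps does not depend on $\varepsilon$, and $u$ changes only by $O(\varepsilon^2)$.
By induction over the steps, $s$ and the increments $q$ thus agree up to $O(\varepsilon)$ with those of the process in which $u$ is frozen and the error terms in \eqref{eq:push} are dropped.
In that process, every sweep ends with $s=\hat\varphi(Eu)$.
Hence, in each of the last $M$ sweeps and at each pixel, the increments $q_j\ge0$ sum to $\kappa^2$, and $q_j>0$ is only possible if $\ell_j(Eu)>\hat\varphi(Eu)-\kappa^2$.
By \eqref{eq:active}, we obtain
\[
\sum_jw_j^\tT q_j=E^\tT\sum_jq_j\nabla\varphi(y_j)=\kappa^2\bigl(G(u)+E^\tT e\bigr),\qquad\|e\|_\infty\le2\kappa .
\]
The corresponding sum for the first sweep is bounded by a constant $C_0$ independent of $M$.
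With $h\coloneqq M\kappa^2\varepsilon^2$, this yields
\[
\|\Phi_\varepsilon(u)-u+hG(u)\|_\infty\le h\Bigl(2\kappa\|E^\tT\|+\frac{C_0}{M\kappa^2}\Bigr)+O(\varepsilon^3).
\]
Given $\xi>0$, we choose first $\kappa$ and then $M$ such that the right-hand side is at most $\xi h$ for all sufficiently small $\varepsilon$ and all $\|u\|_\infty\le R$.

4. For a bounded set of initial values, choose $R$ such that the trajectories up to time $\tau$ stay in the ball of radius $R-1$.
Choose $\varepsilon$ with $h=\tau/n$ for a large integer $n$.
The distance $r_k$ between the $k$-th iterate of $\Phi_\varepsilon$ and the flow at time $kh$ satisfies
\[
r_{k+1}\le(1+\Lambda h)r_k+\xi h+Ch^2
\]
as long as $r_k\le1$, where $C$ depends only on $G$ and $R$.
For small $\xi$ and $h$, this gives $r_k\le\tau e^{\Lambda\tau}(\xi+Ch)\le1$ for all $k\le n$.
Since $\xi$ and $h$ can be arbitrarily small, the flow is attainable.
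\end{proof}

\subsection{Proof of Theorem~\ref{thm:universal}}
Every cPNN belongs to $\cN$, and $\cN$ is closed under uniform limits by Fatou's lemma.
For the converse, we may assume $Ax=(x,0,\dots,0)$, since a constant orthogonal change of channels can be absorbed into all filters.
It suffices to treat the type $(4,4,1)$.
Indeed, we can extend each $T$ block diagonally by a rectangular identity and each bias by zeros, so that the additional channels stay zero.
By Lemma~\ref{lem:patch}, we may further assume that $F$ is strict and local, with $V$, $W$ and $N$ as in part ii) of that lemma.

1. Set $E\coloneqq\diag(E_V,E_W)$ and $Z_\theta\coloneqq(\cos\theta\,x,\sin\theta\,F(x))$ for $x\in Q$.
Then $E^\tT E=I$ and $(EZ_\theta)_i=z_\theta((E_Vx)_i)$ with $z_\theta$ from \eqref{eq:z}.
Fix $\delta\in(0,\frac\pi2)$ and let
\[
\rho_\theta\coloneqq e^{-\theta\tan\delta},\qquad Y_\theta\coloneqq\rho_\theta Z_\theta,\qquad0\le\theta\le\theta_*\coloneqq\tfrac\pi2-\delta .
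\]
Let $P_\theta$ be the operator from Lemma~\ref{lem:turn} for $\rho_\theta$, $\theta$ and $\delta$.
By Theorem~\ref{thm:MR}i), we have $I-P_\theta=\nabla\varphi_\theta$ with $\varphi_\theta$ as required in Lemma~\ref{lem:flow}.
The fields
\[
G_\theta\coloneqq\frac{E^\tT\nabla\varphi_\theta(E\,\cdot)}{\sin\delta\cos\delta}
\]
do not depend on $x$, have a common Lipschitz constant $\Lambda$, and their flows are attainable.
Denoting the derivative in $\theta$ by a prime, we have $Z_{\theta+\delta}=\cos\delta\,Z_\theta+\sin\delta\,Z_\theta'$, and hence
\[
G_\theta(Y_\theta)=\rho_\theta\,\frac{Z_\theta-\cos\delta\,Z_{\theta+\delta}}{\sin\delta\cos\delta}=\rho_\theta(\tan\delta\,Z_\theta-Z_\theta')=-Y_\theta' .
\]

2. Let $\tau\coloneqq\theta_*/n$.
Since $Y_\theta'$ and $Y_\theta''$ are bounded uniformly in $\theta$ and $x\in Q$, the flow of $-G_\theta$ at time $\tau$ sends $Y_\theta$ to $Y_{\theta+\tau}+O(\tau^2)$.
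Moreover, it is $e^{\Lambda\tau}$-Lipschitz.
Thus, the concatenation of these flows for $\theta=0,\tau,\dots,(n-1)\tau$ is an attainable map that sends $Y_0=Ax$ to $Y_{\theta_*}+O(\tau)$, uniformly on $Q$.
The second channel of $Y_{\theta_*}$ is $\rho_{\theta_*}\cos\delta\,F(x)$, which tends uniformly to $F(x)$ as $\delta\to0$.
After exchanging the first two channels by Lemma~\ref{lem:basic}, we obtain networks whose first channel approximates $F$ uniformly.

3. It remains to remove the translations.
Each one can be absorbed into the bias of the next layer.
To handle a translation at the end, we append a layer with a constant orthogonal $T$ whose first column is $2^{-1/2}(1,-1,0,0)^\tT$, and with four equal, large biases.
On the relevant bounded set, this layer leaves the first channel unchanged.
This completes the proof. \qed

\begin{corollary}\label{cor:fixed}
Let $F$ be a non-expansive map on the periodic images of one fixed size $m\times\dots\times m$ that commutes with cyclic shifts.
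Then $F$ is, on every bounded set, a uniform limit of cPNNs of type $(4,4,1)$.
\end{corollary}

\begin{proof}
Choose $\mathcal I$ large enough and use \eqref{eq:spin} with $f=F$.
For $m$-periodic $x$, every summand equals $F(x)_i$.
Thus, $\bar f\in\cN$ extends $F$, and Theorem~\ref{thm:universal} applies.
\end{proof}

\begin{remark}
Some lifting is necessary.
For $m_2=1$, every layer acts on constant images by an increasing function, so that $F(x)=-x$ cannot be approximated, whatever $m_1$ and $l$ are.
\end{remark}

\section{Plug-and-Play Algorithms with PNNs}\label{sec:PnP}
Let $f\colon\R^m\to\R$ be convex with $L$-Lipschitz gradient and $0<\eta<\frac2L$.
PnP forward-backward splitting (FBS-PnP) with a denoiser $\cD$ is the iteration
\begin{equation}\label{eq:FBS}
x^{(r+1)}=\cD\bigl(x^{(r)}-\eta\nabla f(x^{(r)})\bigr).
\end{equation}
It converges if $\cD$ is averaged and a fixed point exists.
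The corresponding result for ADMM-PnP needs a $\frac12$-averaged denoiser, see \cite{HNS21}.
As in \cite{TRPW20}, both requirements can be enforced by taking
\begin{equation}\label{eq:denoiser}
\cD=(1-t)I+t\Psi
\end{equation}
with a non-expansive network $\Psi$.
By Corollary~\ref{cor:fixed}, every shift-equivariant $t$-averaged denoiser is a locally uniform limit of denoisers \eqref{eq:denoiser} with cPNNs $\Psi$ of type $(4,4,1)$.
Thus, all denoisers of this kind can be approximated without an oracle and without a numerical test of averagedness.

Next, we show that the proximal structure also improves the rate.
For general averaged operators, the residual $\|x^{(r+1)}-x^{(r)}\|$ is of order $r^{-1/2}$, and this is sharp, see \cite{GY20}.
Indeed, on $\C\cong\R^2$ the multiplication by
\begin{equation}\label{eq:slow}
\lambda_r\coloneqq\cos\psi\;e^{\ii\psi},\qquad\sin\psi=(r+1)^{-1/2},\quad\psi\in(0,\tfrac\pi2],
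\end{equation}
is $\frac12$-averaged, and its $r$-th residual is at least $(e(r+1))^{-1/2}\|x^{(0)}\|$.

\begin{thm}[Convergence rate]\label{thm:rate}
Let $P_1,\dots,P_n$ be proximity operators on $\R^d$ such that $P_n\circ\dots\circ P_1$ has a fixed point $x^*$.
Then its iterates satisfy, with $R\coloneqq\|x^{(0)}-x^*\|$,
\[
\sum_{r=0}^\infty(2r+1)\|x^{(r+1)}-x^{(r)}\|^2\le2n^2R^2\qquad\text{and}\qquad\|x^{(r+1)}-x^{(r)}\|\le\frac{\sqrt2\,nR}{r+1}.
\]
The same holds with $n=K+1$ for every map in $\cP_K$ that has a fixed point.
\end{thm}

\begin{proof}
The last claim follows from the first by appending $P_{K+1}\coloneqq AA^\tT$.
Let $u_0^*\coloneqq x^*$ and $u_k^*\coloneqq P_k(u_{k-1}^*)$.
Replacing $P_k$ by $P_k(\cdot+u_{k-1}^*)-u_k^*$, we may assume that $x^*=0$ and $P_k(0)=0$.
Then $P_k=\prox_{g_k}$ with $g_k\ge g_k(0)=0$.
We set $u_0^r\coloneqq x^{(r)}$, $u_k^r\coloneqq P_k(u_{k-1}^r)$ and $p_k^r\coloneqq u_{k-1}^r-u_k^r\in\partial g_k(u_k^r)$, and further
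\[
\Delta_r\coloneqq\Bigl\|\sum_kp_k^r\Bigr\|,\quad H_r\coloneqq\sum_kg_k(u_k^r),\quad a_r^2\coloneqq\sum_k\|p_k^r\|^2,\quad b_r^2\coloneqq\sum_k\|p_k^r-p_k^{r-1}\|^2 .
\]
Note that $\Delta_r=\|x^{(r+1)}-x^{(r)}\|$ and $\Delta_r^2\le na_r^2$.

Since $\langle p_k^r,u_k^r\rangle\ge g_k(u_k^r)$, we have $\|u_{k-1}^r\|^2-\|u_k^r\|^2\ge\|p_k^r\|^2+2g_k(u_k^r)$.
We sum this over $k$ and $r$.
We also sum \eqref{eq:firm} for the points $u_{k-1}^{r-1}$ and $u_{k-1}^r$ over $k$.
This yields
\begin{equation}\label{eq:two}
\sum_{r\ge0}(a_r^2+2H_r)\le R^2\qquad\text{and}\qquad b_r^2\le\Delta_{r-1}^2-\Delta_r^2,\quad r\ge1 .
\end{equation}
Moreover, it holds $u_k^{r-1}-u_k^r=\sum_jp_j^r+\sum_{j>k}(p_j^{r-1}-p_j^r)$.
With $c\coloneqq\sqrt{n(n-1)/2}$, the subgradient inequality and the Cauchy--Schwarz inequality imply
\begin{equation}\label{eq:descent}
H_{r-1}-H_r\ge\sum_k\langle p_k^r,u_k^{r-1}-u_k^r\rangle\ge\Delta_r^2-c\,a_rb_r .
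\end{equation}
Let $\Sigma_M\coloneqq\sum_{r=0}^M(2r+1)\Delta_r^2$.
Summation by parts and \eqref{eq:two} give
\[
\sum_{r=1}^Mr(H_{r-1}-H_r)\le\sum_{r\ge0}H_r\qquad\text{and}\qquad\sum_{r=1}^Mr^2b_r^2\le\Sigma_M .
\]
Hence, multiplying \eqref{eq:descent} by $2r$ and summing, we obtain
\[
\Sigma_M\le n\sum_{r\ge0}a_r^2+2\sum_{r\ge0}H_r+2c\sum_{r=1}^Ma_r\,rb_r\le nR^2+2cR\sqrt{\Sigma_M}.
\]
Therefore, $\sqrt{\Sigma_M}\le(c+\sqrt{c^2+n})R\le\sqrt2\,nR$.
Finally, $\Delta_r$ is decreasing by \eqref{eq:two}, so that $(r+1)^2\Delta_r^2\le\Sigma_r$.
\end{proof}

In particular, the theorem covers cyclic projections onto any finite number of closed convex sets.
For FBS-PnP, it applies in the whole range of step sizes.

\begin{corollary}\label{cor:PnP}
Let $\cD$ be given by \eqref{eq:denoiser} with $t\in(0,1]$ and $\Psi\in\cP_K$, e.g., any PNN or cPNN with $K$ layers.
Let $J\ge1$ satisfy $\eta L\le1+L_J$, where $J=1$ is admissible for $\eta\le\frac1L$.
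If \eqref{eq:FBS} has a fixed point $x^*$, then
\[
\|x^{(r+1)}-x^{(r)}\|\le\frac{\sqrt2\,(K+J+2)}{r+1}\,\|x^{(0)}-x^*\| .
\]
\end{corollary}

\begin{proof}
The lifting $x\mapsto(\sqrt{1-t}\,x,\sqrt t\,Ax)$ and the layers $(v,u)\mapsto(v,\sqrt tP_k(u/\sqrt t))$ show that $\cD\in\cP_K$.
We claim that $I-\eta\nabla f\in\cP_J$.
Then, using the same lifting for both maps and inserting $AA^\tT$ between them, the iteration map belongs to $\cP_{K+J+1}$, and Theorem~\ref{thm:rate} applies.

By Theorem~\ref{thm:MR}, both $q\coloneqq\frac\eta{1+L_J}\nabla f$ and $s\coloneqq I-q$ are proximity operators, and the pairs $(s(x),q(x))$ are cyclically monotone.
This settles the claim for $J=1$.
For $J\ge2$, we identify $\R^{2m}$ with $\C^m$ and set
\[
\delta\coloneqq\tfrac\pi{J+1},\qquad\zeta_k\coloneqq(\cos\delta\,e^{\ii\delta})^k,\qquad u_k\coloneqq s+\zeta_kq,\qquad k=0,\dots,J.
\]
Then $u_0(x)=x$ and $p_k\coloneqq u_{k-1}-u_k=-\ii\tan\delta\,\zeta_kq$.
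In the real inner product, it follows that
\[
\langle p_k(x),u_k(y)\rangle=\tan\delta\;\mathrm{Im}\,\zeta_k\;\langle q(x),s(y)\rangle,\qquad\mathrm{Im}\,\zeta_k\ge0 .
\]
Hence, the pairs $(u_k(x),p_k(x))$ are cyclically monotone, and a proximity operator sends $u_{k-1}(x)$ to $u_k(x)$ for all $x$.
Finally, $\mathrm{Re}\,u_J=s-L_Jq=I-\eta\nabla f$.
\end{proof}

The following example shows that the order $K/r$ is optimal in both variables.
Its vectors are known from the study of Bargmann invariants \cite{OBG24}.

\begin{example}
Let $n=K+1\ge3$ and $r\ge K$.
We set $\tau\coloneqq\frac n{40(r+1)}$, $\omega\coloneqq e^{2\pi\ii/n}$ and $\mu\coloneqq1-\tau+\tau\omega$.
Let $P_k$ be the orthogonal projection of $\C^2$ onto the complex line spanned by $v_k\coloneqq(\sqrt{1-\tau},\sqrt\tau\,\omega^{-k})$, and let $Ax\coloneqq xv_0$.
Since $P_kv_{k-1}=\mu v_k$ and $v_n=v_0$, the resulting map in $\cP_K(2,4)$ is the multiplication by $\mu^n$.

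From $|\mu|^2\ge1-4\pi^2\tau/n^2$ and Bernoulli's inequality, we get $|\mu|^{nr}\ge1-\frac{\pi^2}{20}\ge\frac12$.
Further, $\psi\coloneqq\arg\mu$ satisfies
\[
\tfrac52\tau\le n\tau\sin\tfrac{2\pi}n\le n\psi\le\tfrac{2\pi\tau}{1-2\tau}\le\tfrac\pi2,
\]
so that $|1-\mu^n|\ge\sin(n\psi)\ge\tau$.
Thus, already for $f=0$,
\[
\|x^{(r+1)}-x^{(r)}\|=|1-\mu^n|\,|\mu|^{nr}\|x^{(0)}\|\ge\frac{K+1}{80(r+1)}\,\|x^{(0)}\| .
\]
\end{example}

\begin{remark}
By Theorem~\ref{thm:depth}, every map with Lipschitz constant less than $1$ lies in some $\cP_K$.
This does not extend to all averaged operators.
On the closed unit discs with centers $4r\in\C$, $r\ge1$, define $N(x)\coloneqq(2\lambda_r-1)(x-4r)$ with $\lambda_r$ from \eqref{eq:slow}.
Since $|2\lambda_r-1|=1$ and the discs have distance at least $2$, this map is non-expansive.
We extend it to $\C$ by Kirszbraun's theorem and set $F\coloneqq\frac12(I+N)$.
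If $F$ belonged to $\cP_K$, then so would $F+2r$, which acts on the $r$-th disc as $x\mapsto4r+\lambda_r(x-4r)$.
For large $r$, this contradicts Theorem~\ref{thm:rate}.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
We have shown that proximal layers, orthogonality, short filters and a fixed number of channels together exclude no continuous, shift-equivariant, non-expansive operator from approximation.
For general proximal layers, the effect of the depth is known in both directions.
With $K$ layers, the worst-case approximation error on the unit ball is exactly $1-\cos^{K+1}(\frac\pi{K+1})$, and the worst-case residual of FBS-PnP is of order $K/r$.

The networks in Theorem~\ref{thm:universal} are very deep, because Lemma~\ref{lem:flow} uses a net in the space of patches, and the theorem says nothing about training.
The sharp depth in Theorem~\ref{thm:depth} is only a lower bound for ReLU layers.
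We do not know whether two or three channels suffice for filters of limited length.
It also remains open to describe the class $\bigcup_K\cP_K$ intrinsically.

\appendix
\section{Proof of Proposition~\ref{prop:width}}
\begin{proof}
For $m=d=1$, all maps in question are increasing, and $-\frac12I$ is an example.
Let $m\ge2$.
We may assume that $d=2m-1$ and that $A$ is the canonical inclusion.
By \cite[Thm.~1.4]{CTZ11}, a result obtained independently by Belk and Connelly, there are finitely many points $q_i,p_i\in\R^m$ with $\|p_i-p_j\|\le\|q_i-q_j\|$ such that no continuous motion in $\R^{d}$ with non-increasing mutual distances leads from $(Aq_i)_i$ to $(Ap_i)_i$.
By Kirszbraun's theorem, there is a non-expansive $F$ with $F(q_i)=p_i$.

Assume that $LF$ is a pointwise limit of maps from $\bigcup_K\cP_K(m,d)$ for every $L\in(0,1)$.
Then there are maps $\Psi_n$ in this union with $\Psi_n(q_i)\to p_i$ for all $i$.
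For a proximity operator $P$, no distance increases along $(1-s)I+sP$, $s\in[0,1]$.
Indeed, with $v$ and $w$ as in \eqref{eq:firm},
\[
\tfrac{\mathrm d}{\mathrm ds}\|v+s(w-v)\|^2\le2\langle w,w-v\rangle\le0 .
\]
Applying this to all layers and to $AA^\tT$, we obtain such a motion from $(Aq_i)_i$ to $(A\Psi_n(q_i))_i$.
The associated paths of squared distance matrices are entrywise monotone, so that their lengths are bounded uniformly in $n$.
We parametrize them with constant speed.
By the Arzel\`a--Ascoli theorem, a subsequence converges to a monotone path from the matrix of $(q_i)_i$ to that of $(p_i)_i$.

The squared distance matrices of configurations in $\R^d$ form a closed set, which is homeomorphic to the orbit space of centered configurations under the orthogonal group.
Paths in the orbit space of a compact Lie group action can be lifted \cite[Thm.~II.6.2]{B72}.
Thus, we get a motion with non-increasing distances between congruent copies of $(Aq_i)_i$ and $(Ap_i)_i$.
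Since $d>m$, both congruences can be chosen orientation preserving and hence be realized by rigid motions.
This is a contradiction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{A85}
R.~Alexander.
\newblock Lipschitzian mappings and total mean curvature of polyhedral surfaces.~I.
\newblock {\em Trans. Amer. Math. Soc.}, 288(2):661--678, 1985.

\bibitem{ALG19}
C.~Anil, J.~Lucas, and R.~Grosse.
\newblock Sorting out Lipschitz function approximation.
\newblock In {\em International Conference on Machine Learning}, 2019.

\bibitem{ALM21}
D.~Azagra, E.~Le~Gruyer, and C.~Mudarra.
\newblock Kirszbraun's theorem via an explicit formula.
\newblock {\em Canad. Math. Bull.}, 64(1):142--153, 2021.

\bibitem{BS16}
C.~Badea and D.~Seifert.
\newblock Ritt operators and convergence in the method of alternating projections.
\newblock {\em J. Approx. Theory}, 205:133--148, 2016.

\bibitem{BC02}
K.~Bezdek and R.~Connelly.
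\newblock Pushing disks apart -- the Kneser--Poulsen conjecture in the plane.
\newblock {\em J. Reine Angew. Math.}, 553:221--236, 2002.

\bibitem{B72}
G.~E. Bredon.
\newblock {\em Introduction to Compact Transformation Groups}.
\newblock Academic Press, 1972.

\bibitem{BL78}
H.~Br\'ezis and P.-L. Lions.
\newblock Produits infinis de r\'esolvantes.
\newblock {\em Israel J. Math.}, 29:329--345, 1978.

\bibitem{CTZ11}
H.~Cheng, S.~P. Tan, and Y.~Zheng.
\newblock On continuous expansions of configurations of points in Euclidean space.
\newblock {\em ArXiv preprint arXiv:1107.0140}, 2011.

\bibitem{CY15}
P.~L. Combettes and I.~Yamada.
\newblock Compositions and convex combinations of averaged nonexpansive operators.
\newblock {\em J. Math. Anal. Appl.}, 425(1):55--70, 2015.

\bibitem{DD99}
B.~Delyon and F.~Delyon.
\newblock Generalization of von Neumann's spectral sets and integral representation of operators.
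\newblock {\em Bull. Soc. Math. France}, 127(1):25--41, 1999.

\bibitem{DB26}
Depth bounds for 1-Lipschitz neural networks.
\newblock {\em ArXiv preprint arXiv:2612.49038}.

\bibitem{F88}
S.~Fitzpatrick.
\newblock Representing monotone operators by convex functions.
\newblock {\em Proc. Centre Math. Anal. Austral. Nat. Univ.}, 20:59--65, 1988.

\bibitem{G26}
A.~Goujon.
\newblock Universality of certifiably 1-Lipschitz ReLU networks.
\newblock {\em ArXiv preprint arXiv:2611.37762}, 2026.

\bibitem{GY20}
G.~Gu and J.~Yang.
\newblock Tight sublinear convergence rate of the proximal point algorithm for maximal monotone inclusion problems.
\newblock {\em SIAM J. Optim.}, 30(3):1905--1921, 2020.

\bibitem{HHNPSS20}
M.~Hasannasab, J.~Hertrich, S.~Neumayer, G.~Plonka, S.~Setzer, and G.~Steidl.
\newblock Parseval proximal neural networks.
\newblock {\em J. Fourier Anal. Appl.}, 26:59, 2020.

\bibitem{HNS21}
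J.~Hertrich, S.~Neumayer, and G.~Steidl.
\newblock Convolutional proximal neural networks and Plug-and-Play algorithms.
\newblock {\em ArXiv preprint arXiv:2011.02281}, 2020.

\bibitem{KP17}
E.~Kopeck\'a and A.~Paszkiewicz.
\newblock Strange products of projections.
\newblock {\em Israel J. Math.}, 219:271--286, 2017.

\bibitem{LHALGJ19}
Q.~Li, S.~Haque, C.~Anil, J.~Lucas, R.~Grosse, and J.-H. Jacobsen.
\newblock Preventing gradient attenuation in Lipschitz constrained convolutional networks.
\newblock {\em ArXiv preprint arXiv:1911.00937}, 2019.

\bibitem{Moreau65}
J.-J. Moreau.
\newblock Proximit\'e et dualit\'e dans un espace hilbertien.
\newblock {\em Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{MFS25}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
\newblock Approximation theory for 1-Lipschitz ResNets.
\newblock {\em ArXiv preprint arXiv:2505.12003}, 2025.

\bibitem{MFS26}
D.~Murari, T.~Furuya, and C.-B. Sch\"onlieb.
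\newblock Universal approximation by 1-Lipschitz networks: The vector-valued case.
\newblock {\em ArXiv preprint arXiv:2612.03560}, 2026.

\bibitem{NGBU23}
S.~Neumayer, A.~Goujon, P.~Bohra, and M.~Unser.
\newblock Approximation of Lipschitz functions using deep spline neural networks.
\newblock {\em SIAM J. Math. Data Sci.}, 5(2):306--322, 2023.

\bibitem{OBG24}
M.~Oszmaniec, D.~J. Brod, and E.~F. Galv\~ao.
\newblock Measuring relational information between quantum states, and applications.
\newblock {\em New J. Phys.}, 26:013053, 2024.

\bibitem{PRTW21}
J.-C. Pesquet, A.~Repetti, M.~Terris, and Y.~Wiaux.
\newblock Learning maximally monotone operators for image recovery.
\newblock {\em SIAM J. Imaging Sci.}, 14(3):1206--1237, 2021.

\bibitem{R70}
R.~T. Rockafellar.
\newblock {\em Convex Analysis}.
\newblock Princeton University Press, 1970.

\bibitem{RHY22}
E.~K. Ryu, R.~Hannah, and W.~Yin.
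\newblock Scaled relative graphs: Nonexpansive operators via 2D Euclidean geometry.
\newblock {\em Math. Program.}, 194:569--619, 2022.

\bibitem{TRPW20}
M.~Terris, A.~Repetti, J.-C. Pesquet, and Y.~Wiaux.
\newblock Building firmly nonexpansive convolutional neural networks.
\newblock In {\em IEEE International Conference on Acoustics, Speech and Signal Processing}, pages 8658--8662, 2020.

\bibitem{V93}
P.~P. Vaidyanathan.
\newblock {\em Multirate Systems and Filter Banks}.
\newblock Prentice Hall, 1993.

\bibitem{VBW13}
S.~V. Venkatakrishnan, C.~A. Bouman, and B.~Wohlberg.
\newblock Plug-and-play priors for model based reconstruction.
\newblock In {\em IEEE Global Conference on Signal and Information Processing}, pages 945--948, 2013.

\end{thebibliography}
\end{document}
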